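\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}

\title{Positive integrators of every order for\\ arbitrarily stiff master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider master equations with $n$ states and time-varying rates, whose derivatives are bounded relative to the rates themselves.
For every $q$ we give a linear exponential integrator of order $q$ whose step matrices are stochastic for every step size.
Its error bound, and the steps for which that bound holds, depend polynomially on $n$ and not at all on the size of the rates.
Truncated Magnus series and commutator-free methods have order at most one in this uniform sense.
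For nonnegative polynomial rates, which may vanish, the propagator can be computed in a number of exact arithmetic operations polynomial in $n$, the degree, and the logarithms of the largest rate and of the inverse tolerance.
The proofs rest on a theorem about structured pseudospectra: the semigroup of any graph Laplacian stays bounded when its rates are multiplied by complex constants within $cn^{-3/2}$ of one.
That exponent is sharp.
\end{abstract}

\textbf{AMS}: 60J27, 65F60, 65L04, 65L20, 65L70, 92C40

\section{Introduction}

Stiffness came into numerical analysis from chemistry.
Curtiss and Hirschfelder introduced the word in 1952 for equations in which some reactions are very much faster than others \cite{CH}.
Master equations are often stiff in just this way: binding may outpace catalysis by many orders of magnitude.
A century earlier, Kirchhoff had expressed the currents in a network through sums over trees, and such sums suffer no cancellation, however disparate their terms.
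This hints that master equations are better behaved than their stiffness suggests.
We show that they are, even when the rates vary in time, and that a numerical method can profit from it.

\subsection{Master equations with time-varying rates}

Let there be $n\ge2$ states, and let $a_{ij}(t)\ge0$ be the rate of jumps from $i$ to $j\ne i$.
The \emph{matrix with rates} $a_{ij}$ has off-diagonal entries $A_{ji}=a_{ij}$ and zero column sums.
We use this phrase for complex rates too, and keep the name \emph{graph Laplacian} for nonnegative ones.
The master equation is
\begin{equation}\label{eq:master}
 p'=A(t)p,\qquad 0\le t\le T.
\end{equation}
Its propagator $X(t,s)$ is \emph{stochastic}, meaning that its columns are probability vectors.
Norms are $1$-norms unless we say otherwise.

Our assumption is that each rate varies smoothly in proportion to its own size.
For some $L>0$ and some integer $q\ge1$, the rates are of class $C^{q+1}$ and
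\begin{equation}\label{eq:H}
 |a_{ij}^{(k)}(t)|\le k!\,L^k a_{ij}(t),\qquad k=1,\ldots,q+1,\quad 0\le t\le T.
\end{equation}
Multiplying each rate by its own positive constant leaves $L$ unchanged, so \eqref{eq:H} puts no limit on stiffness.
It covers mass action on a finite state space with smooth, positive rate coefficients.
We assume neither detailed balance, nor a spectral gap, nor a division of the reactions into fast and slow.
A method with step $h$ has \emph{uniform order} $q$ if its error at every grid point is $\mathcal O(h^q)$ under \eqref{eq:H}, with a constant depending only on $n$, $L$, $T$ and $q$.

\subsection{Large steps and positivity}

Iserles and MacNamara \cite{IM} raise two issues about exponential integrators for \eqref{eq:master}.
The first concerns large steps.
Hochbruck and Lubich explained why Magnus methods tolerate them for the Schr\"odinger equation \cite{HL}, but their argument does not transfer to master equations \cite{KM}, and the analysis in \cite{IM} is confined to isomerisation.
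The second is how to keep probabilities nonnegative beyond second order.

Unconditionally positive Runge--Kutta methods have order one \cite{BC}.
Blanes, Iserles and MacNamara reach order two with exponentials, and order three under a further condition \cite{BIM}.
Nonlinear positive schemes of high order also exist; see \cite{OT} and, more recently, \cite{NGSS,Pez}.
These are orders in the classical sense, where the error constant may grow with $\|A\|$.
Uniformisation is positive, but its cost grows linearly with the rates \cite{vD}.
Stiff error bounds are available for parabolic problems \cite{GOT,HHO}, under hypotheses that do not hold uniformly even for two states (Section~\ref{sec:iso}).

We settle both issues for linear master equations satisfying \eqref{eq:H}.
For every $q$, Theorem~\ref{thm:main} gives a method whose step matrices are always stochastic, and whose error is at most
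\[
 30\,\kappa LT\,(\kappa Lh)^q\quad\text{whenever}\quad \kappa Lh\le\tfrac12,\qquad \kappa=Cn^{3/2}.
\]
Here and below, $C$ and $c$ denote absolute positive constants.
Theorem~\ref{thm:cost} bounds the arithmetic cost, and also treats polynomial rates with zeros.

The method is assembled from familiar parts: a Neumann expansion about the frozen matrix \cite{HHO,Ise}, a block triangular exponential \cite{VL}, and clipping.
What is new is that it converges uniformly.
The reason is a stability theorem for complex rates, Theorem~\ref{thm:complex}, whose proof takes up most of this article.

\section{The Magnus expansion and a substitute}

\subsection{Fast isomerisation}\label{sec:iso}

Take the isomerisation model of \cite{IM} with one molecule, and speed it up by a factor proportional to $\lambda>0$:
\begin{equation}\label{eq:iso}
 A(t)=\frac\lambda2\Big(A^{[0]}+\frac t2A^{[1]}\Big),\qquad
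 A^{[0]}=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\quad
 A^{[1]}=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
\end{equation}
On $[0,1]$ this satisfies \eqref{eq:H} with $L=1$, for every $q$ and $\lambda$.
Parabolic theory asks for a bound on $(A(t)-A(0))(I-A(0))^{-1}$.
Here that matrix is $\frac14\lambda tA^{[1]}$, which is unbounded in $\lambda$.

\begin{theorem}\label{thm:barrier}
Consider one step of size $h\le1$ for \eqref{eq:iso}, from $p(0)=(\frac12,\frac12)^\top$.
\begin{enumerate}
\item[(i)] If the Magnus series is truncated after two or more terms, the error is unbounded as $\lambda\to\infty$.
\item[(ii)] Let the step be a finite linear combination of finite products of matrices $\exp(h\sum_kb_kA(c_kh))$, with all weights and all nodes $c_k\in[0,1]$ fixed real numbers. Then the supremum of the error over $\lambda$ is at least a positive constant times $h$.
\end{enumerate}
\end{theorem}

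\begin{proof}
The difference $y=p_1-p_2$ obeys $y'=\lambda(t/2-y)$.
With $x=\lambda h$,
\[
 y(h)=\frac h2\Big(1-\frac{1-\ee^{-x}}x\Big).
\]
Hence the propagator is the exponential of $\frac x2(A^{[0]}+\sigma A^{[1]})$, where
\[
 \sigma=\frac h2\Big(\frac1{1-\ee^{-x}}-\frac1x\Big)=\frac h2\Big(\frac12+\frac x{12}-\frac{x^3}{720}+\cdots\Big).
\]
The $k$th Magnus term is homogeneous of degree $k$ in $\lambda$.
A truncation as in (i) therefore replaces $\sigma$ by a nonconstant polynomial $\hat\sigma(x)$, and returns the unbounded value $y=\hat\sigma(x)(1-\ee^{-x})$.

A method as in (ii) returns $y=hG(x)$, where $G$ is a linear combination of functions $x^k\ee^{bx}$ with integers $k\ge0$.
By the linear independence of these functions, $(1-\ee^{-x})/x$ is not of that form.
Fix $x>0$ at which $G$ is wrong, and take $\lambda=x/h$.
\end{proof}

Notice that $\sigma$ is finite for all $x>0$, whereas its series has radius of convergence $2\pi$.

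\subsection{An expansion that fits in one exponential}

Shift time so that the current step is $[0,h]$, and let $A_j=A^{(j)}(0)/j!$.
Expanding the solution of $Y'=A(\zeta t)Y$ formally in powers of $\zeta$ gives $Y_0(t)=\ee^{tA_0}$ and
\begin{equation}\label{eq:Yk}
 Y_k'=A_0Y_k+\sum_{j=1}^kt^jA_jY_{k-j},\qquad Y_k(0)=0,\quad k=1,\ldots,q.
\end{equation}
We approximate the propagator by $S=Y_0(h)+\cdots+Y_q(h)$.

No quadrature is needed.
For $k+m\le q$, the matrices $Z_{k,m}=(t/h)^mY_k(t)$ satisfy
\[
 Z_{k,m}'=A_0Z_{k,m}+\frac mhZ_{k,m-1}+\sum_{j=1}^kh^jA_jZ_{k-j,m+j}.
\]
Initially $Z_{0,0}=I$ and the other blocks vanish.
This is a system $Z'=\mathcal BZ$ with \emph{constant} coefficients, of dimension $n(q+1)(q+2)/2$.
Ordered by $k+m$ and then by $k$, it is block triangular, with $A_0$ on the diagonal.
Thus $S$ can be read off from the single exponential $\ee^{h\mathcal B}$.

\subsection{Restoring positivity}

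The columns of $S$ sum to one, but they may have negative entries.
For a real vector $s$ with sum one, let $s^+$ be its positive part and put $s^\sharp=s^+/\|s^+\|$.
For every probability vector $p$,
\begin{equation}\label{eq:clip}
 \|s^\sharp-p\|\le\|s-p\|.
\end{equation}
Indeed $s^\sharp\le s^+$, so $(s^\sharp-p)^+\le(s-p)^+$, and a vector with sum zero has twice the norm of its positive part.
Let $S^\sharp$ be the result of treating each column of $S$ in this way.
Our method is $p_m=S_m^\sharp p_{m-1}$, where $S_m^\sharp$ belongs to the $m$th step.
It is linear in $p$.

\begin{theorem}\label{thm:main}
The matrices $S_m^\sharp$ are stochastic for every $h$, and are exact when the rates are constant.
There is an absolute constant $C$ such that, with $\kappa=Cn^{3/2}$, the following holds.
If the rates satisfy \eqref{eq:H} and $\kappa Lh\le\frac12$, then for $mh\le T$
\begin{align}
 \|S_m-X(mh,(m-1)h)\|&\le30\,(\kappa Lh)^{q+1},\label{eq:local}\\
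 \|S_m^\sharp\cdots S_1^\sharp-X(mh,0)\|&\le30\,\kappa LT\,(\kappa Lh)^q.\label{eq:global}
\end{align}
\end{theorem}

The first sentence is clear from the construction.
We shall obtain the error bounds from Cauchy's estimate in $\zeta$.
This obliges us to study master equations with complex rates.

\section{Structured pseudospectra of graph Laplacians}

In this section the rates are constant.
A pseudospectrum records where arbitrary small perturbations can move the eigenvalues.
We instead perturb each rate in proportion to its size:
\begin{equation}\label{eq:near}
 |\tilde a_{ij}-a_{ij}|\le\theta a_{ij},\qquad \tilde a_{ij}\in\mathbb C.
\end{equation}

\begin{theorem}\label{thm:complex}
There are absolute constants $c\le1$ and $C$ such that, for every $n\times n$ graph Laplacian $A$ and every $\tilde A$ whose rates satisfy \eqref{eq:near} with $\theta=cn^{-3/2}$,
\[
 \sup_{t\ge0}\|\ee^{t\tilde A}\|\le2,\qquad \int_0^\infty\|\tilde A\ee^{t\tilde A}\|\D t\le Cn.
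\]
For all large $n$, on the other hand, there are $A$ and $\tilde A$ satisfying \eqref{eq:near} with $\theta=37n^{-3/2}$ such that $\tilde A$ has an eigenvalue with positive real part.
\end{theorem}

For real perturbations, the stationary distribution is known to have relative sensitivity $\mathcal O(n)$ \cite{OC,OH}.
The entrywise bounds of Xue and Ye for the exponential \cite{XY} grow with $\|tA\|$.
Yao's theorem on phase-type densities \cite{Yao} implies $t\|A\ee^{tA}\|=\mathcal O(n)$ for real rates, but that bound is not integrable.

It is convenient to transpose.
For the rest of the section $Q=A^\top$, so that $(Qg)_i=\sum_ja_{ij}(g_j-g_i)$, and we use the maximum norm.
Write
\[
 P(t)=\ee^{tQ},\qquad R_\tau=(I-\tau Q)^{-1},\qquad \nu(t)=\|QP(t)\|,
\]
with tildes for the perturbed versions.
If $\mathcal T$ is an exponential random variable of mean one, independent of the Markov chain, then $R_\tau=\EE P(\tau\mathcal T)$.

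\subsection{Forests and resolvents}

A \emph{forest} $F$ is a set of directed edges with no directed cycle and with at most one edge leaving each state.
Its weight $\operatorname{wt}(F)$ is the product of its rates.
Write $i\leadsto j$ if the path that follows the edges of $F$ from $i$ terminates at $j$.
The forest version of the Matrix-Tree Theorem \cite{CA} is the pair of polynomial identities
\[
 \det(I-\tau Q)=\sum_F\tau^{|F|}\operatorname{wt}(F),\qquad
 \operatorname{adj}(I-\tau Q)_{ij}=\sum_{F:\,i\leadsto j}\tau^{|F|}\operatorname{wt}(F).
\]

\begin{lemma}\label{lem:res}
\begin{enumerate}
\item[(i)] If \eqref{eq:near} holds with $\theta\le1/(3n)$, then $\tilde R_\tau$ exists for all $\tau>0$ and $\int_0^\infty\|\tilde Q\tilde R_\tau^2\|\D\tau\le18n$.
\item[(ii)] The function $N(\tau)=\operatorname{tr}R_\tau\in[0,n]$ is nonincreasing. For $\tau<\tau'$, disjoint sets of states $B_r$, and any states $k_r$,
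\[
 \sum_r\big((R_\tau-R_{\tau'})1_{B_r}\big)_{k_r}\le N(\tau)-N(\tau').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F$ and $F'$ be independent random forests, with probabilities proportional to $\tau^{|F|}\operatorname{wt}(F)$.
Let $\xi(F)$ be the ratio of the perturbed weight to the original one.
Then $|\xi-1|\le(1+\theta)^{n-1}-1\le\frac12$.
Hence $\tilde R_\tau$ exists, with entries $\EE[\xi1_{i\leadsto j}]/\EE\xi$, and
\[
 \tau\partial_\tau(\tilde R_\tau)_{ij}
 =\frac{\EE\big[\xi(F)\xi(F')(|F|-|F'|)1_{i\leadsto j\text{ in }F}\big]}{(\EE\xi)^2}.
\]
Sum the moduli over $j$.
Since $|F|-|F'|$ is an integer,
\[
 \|\tau\partial_\tau\tilde R_\tau\|\le9\,\EE(|F|-|F'|)^2=18\operatorname{Var}|F|=18\,\tau\partial_\tau\EE|F|.
\]
Now use $\partial_\tau\tilde R_\tau=\tilde Q\tilde R_\tau^2$ and $0\le|F|<n$.

(ii) Let $H_i$ be the hitting time of $i$, and $\eta_\tau(k,i)=\EE_k\ee^{-H_i/\tau}\in[0,1]$.
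This is nondecreasing in $\tau$.
The strong Markov property and the equation $(I-\tau Q)R_\tau=I$ give
\[
 (R_\tau)_{ki}=\eta_\tau(k,i)(R_\tau)_{ii},\qquad
 \frac1{(R_\tau)_{ii}}=1+\sum_ja_{ij}\,\tau\big(1-\eta_\tau(j,i)\big).
\]
As $\tau(1-\ee^{-H/\tau})$ is nondecreasing in $\tau$, the entry $(R_\tau)_{ii}$ is nonincreasing.
It follows that $(R_\tau-R_{\tau'})_{ki}\le(R_\tau-R_{\tau'})_{ii}$ for all $k$, with a nonnegative right side.
Sum over $i\in B_r$ and over $r$.
\end{proof}

\subsection{The length of a trajectory}

The integral of $\nu$ bounds the arc length of every solution of the master equation.
We show that it is at most linear in $n$.
An observable that drifts steadily, with little noise, must pass through many states; the same principle lies behind the theorem of Aldous and Shepp on phase-type distributions \cite{AS}.
The trace $N$ lets us count those states without counting them again at other time scales.

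\begin{lemma}\label{lem:length}
For every graph Laplacian, $\ell:=\int_0^\infty\nu(t)\D t\le Cn$.
\end{lemma}

\begin{proof}
The function $\nu$ is bounded and nonincreasing.
It decays exponentially, because the eigenvalue zero is semisimple and all other eigenvalues have negative real part.

\emph{Step 1: a single time scale.}
Fix $T>0$, and put $v=\nu(T/4)$, $\beta=Tv$ and $\delta=2^{-8}$.
Suppose that $\beta\ge\delta^{-8}$, and let
\[
 w=\frac{\delta^{-4}}\beta\le\delta^4,\qquad
 \tau=\frac{\delta w}v=\frac{4^{12}T}{\beta^2},\qquad
 \tau'=\frac w{\delta^2v}=\frac{4^{24}T}{\beta^2}.
\]
With $\Delta=N(\tau)-N(\tau')$, we claim that
\begin{equation}\label{eq:scale}
 T\nu(T)\le14\delta\beta+20\delta^{-4}\Delta.
\end{equation}

Choose a state $k$ and a real $f$ with $\|f\|\le1$ such that $\nu(T)=(QP(T)f)_k$.
Write $\langle\varphi\rangle_s=(P(s)\varphi)_k$ and $g_s=P(T-s)f$.
With products of vectors taken entrywise, define three measures of noise:
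\begin{gather*}
 \mathcal E(g)_i=\sum_ja_{ij}(g_j-g_i)^2,\qquad V_t(g)=P(t)g^2-(P(t)g)^2,\\
 W(g)=\EE V_{\tau\mathcal T}(g)+\EE V_{\tau'\mathcal T}(g).
\end{gather*}
The function $G_t(s)=\langle(P(T+t-s)f)^2\rangle_s$ takes values in $[0,1]$ for $0\le s\le T+t$, and
\[
 \langle\mathcal E(g_s)\rangle_s=G_0'(s),\qquad \langle V_t(g_s)\rangle_s=G_t(s+t)-G_t(s).
\]
The integrals of these two quantities over $s\in[0,T]$ are therefore at most $1$ and $t$.
Hence we can fix $s\in[T/4,T/2]$ such that, writing $g=g_s$ and $\langle\cdot\rangle=\langle\cdot\rangle_s$,
\begin{equation}\label{eq:noise}
 \langle\mathcal E(g)\rangle+\langle W(g)\rangle/\tau'\le12/T.
\end{equation}
For this $s$ we have $\langle Qg\rangle=\nu(T)$, $\|Qg\|\le v$, $\|Q^2g\|\le v^2$, and $|\langle Q\varphi\rangle|\le v\|\varphi\|$ for every $\varphi$.

Call a state $i$ \emph{drifting} if $|(Qg)_i|\ge\delta v$ and $W(g)_i\le\delta w^2$.
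By \eqref{eq:noise} and Markov's inequality, the states that fail the second condition have $\langle\cdot\rangle$-probability at most $12\delta$.

Start the chain at a drifting state $i$.
Let $B_i=\{j:|g_j-g_i|\le2w\}$ and $\gamma(t)=(P(t)g)_i$, so that $|\gamma'|\le v$ and $|\gamma''|\le v^2$.
At either of the random times $\tau\mathcal T$ and $\tau'\mathcal T$, Chebyshev's inequality shows that the value of $g$ at the position of the chain is within $w$ of $\gamma$, except with probability $\delta$.

At the earlier time, $|\gamma-g_i|\le w$ except with probability $v\tau/w=\delta$.
So $(R_\tau1_{B_i})_i\ge1-2\delta$.
For the later time, observe that
\[
 |\gamma(t)-g_i|\ge\tfrac12\delta vt>3w\qquad\text{for}\quad 6w/(\delta v)<t\le\delta/v.
\]
The time $\tau'\mathcal T$ misses this interval with probability at most $6\delta+w/\delta^3\le7\delta$.
So $(R_{\tau'}1_{B_i})_i\le8\delta$, and
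\[
 \big((R_\tau-R_{\tau'})1_{B_i}\big)_i\ge\tfrac12.
\]

Take a maximal family of drifting states whose $g$-values are more than $4w$ apart.
Their sets $B_i$ are disjoint, so by Lemma~\ref{lem:res}(ii) the family has at most $2\Delta$ members.
Let $\mathcal G$ be the set of $g$-values of all drifting states, and put
\[
 \chi(x)=\max\{0,\,1-\operatorname{dist}(x,\mathcal G)/w\},\qquad \Theta(x)=\int_{-\infty}^x\chi,
\]
with $\chi=0$ if $\mathcal G$ is empty.
The support of $\chi$ lies within $5w$ of the values in the family, so $0\le\Theta\le20w\Delta$.
Taylor's theorem gives $|Q\Theta(g)-\chi(g)Qg|\le\mathcal E(g)/(2w)$ entrywise.
Since $\chi(g)=1$ at drifting states,
\[
 \nu(T)=\langle(1-\chi(g))Qg\rangle+\langle\chi(g)Qg\rangle
 \le13\delta v+20vw\Delta+\frac6{wT}.
\]
The last term is $6\delta^4v\le\delta v$, and \eqref{eq:scale} follows.

\emph{Step 2: summing over scales.}
For $j\in\mathbb Z$, let $T_j=4^j$, $x_j=T_j\nu(T_j)$ and $\beta_j=4x_{j-1}\ge x_j$.
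Then $\ell\le3\sum x_j<\infty$.
The terms with $x_j<x_{j-1}/2$ make up at most half of this sum, so it suffices to bound the others.

First suppose that $\beta_j<\delta^{-8}$.
For $\tau\in[T_{j-1},T_j]$, the identity
\[
 QP(T_j)=QR_\tau^2\,\big[(I-\tau Q)P(T_j/2)\big]^2
\]
gives $\nu(T_j)\le(1+\delta^{-8})^2\|QR_\tau^2\|$.
Integrate over $\tau$ and use Lemma~\ref{lem:res}(i).
These $x_j$ sum to at most $Cn$.

There remain the $j$ with $\beta_j\ge\delta^{-8}$ and $x_j\ge\beta_j/8$.
Group them by the integer $l$ for which $4^l\le T_j/\beta_j^2<4^{l+1}$.
Since $14\delta<\frac1{16}$, inequality \eqref{eq:scale} gives
\[
 \beta_j\le320\,\delta^{-4}\big(N(4^{l+12})-N(4^{l+25})\big).
\]
Within a group, $2^{j-l-1}<\beta_j\le2^{j-l}$, so the sum of the $\beta_j$ is at most four times this bound.
Summed over $l$, the differences of $N$ telescope to at most $13n$.
\end{proof}

\subsection{Adding up the jumps}

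Next we bound the total size of the jumps of an observable along the chain.
The starting point is Tanaka's formula for local time, applied on a moving level.
Moving levels also appear in Sonin's work on martingales with finitely many values \cite{Son}.
For a vector $u$, let $\Gamma_i(u)=\sum_ja_{ij}|u_j-u_i|$.

\begin{lemma}\label{lem:jumps}
Let the probability vector $p(t)$ solve $p'=Ap$, and let $u:[0,T]\to\mathbb R^n$ be $C^1$, with $\|u(t)\|\le U$.
Put $\rho=u'+Qu$, $r=\sum_ip_i|\rho_i|$ and $D=U+\int_0^Tr$.
Then for every state $k$ and integer $m\ge1$,
\[
 \int_0^Tp_k\Gamma_k(u)\D t\le8mD+\frac1m\int_0^T|u_k'|\D t.
\]
\end{lemma}

\begin{proof}
We work at almost every $t$.
There, any two of the finitely many Lipschitz functions below that agree in value also agree in derivative.

Let $\phi(t,x)=\sum_ip_i|u_i-x|$ and $\phi_l(t)=\phi(t,u_l(t))$.
The subgradients of $\phi(t,\cdot)$ at $u_l$ are the numbers $\sigma=-\sum_ip_is_i$, where $s_i\in[-1,1]$ and $s_i=\operatorname{sgn}(u_i-u_l)$ whenever $u_i\ne u_l$.
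For any such choice,
\[
 \phi_l'=\sigma u_l'+\sum_ip_is_i\rho_i
 +\sum_{i\ne j}p_ia_{ij}\big(|u_j-u_l|-|u_i-u_l|-s_i(u_j-u_i)\big).
\]
Each term of the last sum is nonnegative, by convexity.
Thus
\begin{equation}\label{eq:sub}
 \phi_l'\ge\sigma u_l'-r\qquad\text{for every subgradient }\sigma.
\end{equation}
For $l=k$, choose $s_k=0$ and keep the terms with $i=k$.
This gives one subgradient $\sigma_k\in[-1,1]$ for which
\begin{equation}\label{eq:subk}
 \phi_k'\ge\sigma_ku_k'+p_k\Gamma_k(u)-r.
\end{equation}

For $|y|\le1$, define
\[
 \psi_y(t)=\min_{x\in\mathbb R}\big(\phi(t,x)-yx\big)=\min_l(\phi_l-yu_l),
\]
so that $|\psi_y|\le U$.
At a minimising $u_l$, the number $y$ is a subgradient.
Hence \eqref{eq:sub} yields
\[
 \psi_y'+r\ge0,\qquad\text{while}\qquad \int_0^T(\psi_y'+r)\D t\le2D.
\]

Finally, let $\mathcal Y=\{0,\pm\frac1m,\ldots,\pm1\}$ and
\[
 \Psi(t)=\min_{y\in\mathcal Y}(\phi_k-yu_k-\psi_y).
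\]
The expression being minimised is convex and nonnegative on $[-1,1]$, and vanishes at $y=\sigma_k$.
So the minimum is attained at some $y\in\mathcal Y$ with $|y-\sigma_k|\le1/m$.
Taking $y=0$ shows that $0\le\Psi\le2U$.
By \eqref{eq:subk},
\[
 p_k\Gamma_k(u)\le\Psi'+\frac{|u_k'|}m+\sum_{y\in\mathcal Y}(\psi_y'+r).
\]
Integrate, and note that $2U+2(2m+1)D\le8mD$.
\end{proof}

\subsection{Complex rates}

We can now prove the first part of Theorem~\ref{thm:complex}.
By Lemma~\ref{lem:length} there is an absolute $C_0$ with $12\ell+648n\le C_0n$.
Let $m=\lceil\sqrt{2C_0n}\,\rceil$, and choose $c$ so that $nm\theta\le1/2000$ for every $n$.
Put $\tilde\ell(T)=\int_0^T\tilde\nu$, and suppose that $\tilde\ell(T_*)\le m^2$.
We show that then
\begin{equation}\label{eq:boot}
 \|\tilde P(T)-P(T)\|\le\eta:=\tfrac1{100}\quad(T\le T_*),\qquad\text{and}\qquad \tilde\ell(T_*)\le\tfrac12m^2.
\end{equation}
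By continuity $\tilde\ell$ can then never reach $m^2$, so \eqref{eq:boot} holds for every $T_*$, which is what we need.

For the first claim, take $T\le T_*$ and a complex $f$ with $\|f\|\le1$.
Let $u(t)=\tilde P(T-t)f$, and let $p$ solve $p'=Ap$ from a single state $k$.
The defect $\rho=u'+Qu=(Q-\tilde Q)u$ satisfies
\[
 |\rho_i|\le\theta\big(\Gamma_i(\Real u)+\Gamma_i(\Imag u)\big),\qquad
 \big((P(T)-\tilde P(T))f\big)_k=\int_0^Tp^\top\rho\D t.
\]
Let $E<\infty$ be the supremum of $\int_0^T\sum_ip_i|\rho_i|\D t$ over all these choices.
Then $\|\tilde P-P\|\le E$ on $[0,T_*]$.
Lemma~\ref{lem:jumps} applies to $\Real u$ and $\Imag u$, with $D\le1+2E$ and $\int|u_i'|\le m^2$.
Summing over the states,
\[
 E\le2n\theta\big(8m(1+2E)+m\big)=nm\theta(18+32E).
\]
Hence $E\le\eta$.
In particular $\|\tilde P\|\le2$ on $[0,T_*]$, and $\tilde\nu(s)\le2\tilde\nu(t)$ for $t\le s\le T_*$.

For the second claim, average the identity
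\[
 \tilde P'(T)=\tilde P'(s)\big[\tilde P(T-s)-P(T-s)\big]+\tilde P(s)P'(T-s)
 +\frac{\mathrm d}{\mathrm ds}\big[\tilde P(s)P(T-s)\big]
\]
over $s\in[T/3,2T/3]$.
Since $\tilde P(s)P(T-s)$ is within $\eta$ of $P(T)$, we obtain
\[
 \tilde\nu(T)\le2\eta\,\tilde\nu(T/3)+2\nu(T/3)+6\eta/T.
\]
If $T\tilde\nu(T/3)\ge1$, the last term is at most $6\eta\,\tilde\nu(T/3)$.
Otherwise we use instead
\[
 \tilde P'(T)=\tilde Q\tilde R_T^2\big[(I-T\tilde Q)\tilde P(T/3)\big]^2\tilde P(T/3),
\]
whose norm is then at most $18\|\tilde Q\tilde R_T^2\|$.
In both cases
\[
 \tilde\nu(T)\le8\eta\,\tilde\nu(T/3)+2\nu(T/3)+18\|\tilde Q\tilde R_T^2\|.
\]
Integration and Lemma~\ref{lem:res}(i) give $\tilde\ell(T_*)\le24\eta\,\tilde\ell(T_*)+6\ell+324n$.
Therefore $\tilde\ell(T_*)\le12\ell+648n\le\frac12m^2$, and \eqref{eq:boot} is proved.

\subsection{A clock with one sensitive stage}

For the second part of Theorem~\ref{thm:complex}, put $s=\lfloor n/2\rfloor$ and $m=n-s$, and arrange states $0,\ldots,n-1$ in a ring.
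State $0$ jumps to $1$ at rate $s/\sqrt m$.
Each of the states $1,\ldots,s-1$ jumps to either neighbour at rate $K$.
The remaining $m$ states jump forward at rate one.
Now multiply the forward rates of states $0,\ldots,s-1$ by $\omega=\exp(-13\mathrm i/(s\sqrt m))$.
For large $n$, $|\omega-1|\le37n^{-3/2}$.

Solve $\tilde Qx=\lambda x$ around the ring, starting from $x_0=1$.
We find $x_1-x_0=\lambda\sqrt m/(s\omega)$, and then
\[
 \omega(x_{j+1}-x_j)=x_j-x_{j-1}+\lambda x_j/K,\qquad 1\le j<s.
\]
As $K\to\infty$, it follows that $x_s\to1+b\lambda$, locally uniformly in $\lambda$, where $b=\frac{\sqrt m}s\sum_{j=1}^s\omega^{-j}$.
The ring closes if $(1+\lambda)^mx_s=1$.
By Hurwitz's theorem, it is enough to find a root with positive real part of
\[
 m\log(1+\lambda)+\log(1+b\lambda)=2\pi\mathrm i.
\]
As $n\to\infty$ we have $\Real b\sim\sqrt m$ and $\Imag b\to13/2$.
Hurwitz's theorem, applied again, gives a root with $m\lambda\to2\pi\mathrm i$.
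Expanding the logarithms to second order and taking real parts,
\[
 (m+\Real b)\Real\lambda=\Imag b\,\Imag\lambda-\frac{4\pi^2+o(1)}m=\frac{\pi(13-4\pi)+o(1)}m.
\]
This is positive for large $n$, and the proof of Theorem~\ref{thm:complex} is complete.

\section{Convergence and cost}

We return to time-varying rates and to the $1$-norm.
Set $\theta=cn^{-3/2}$, as in Theorem~\ref{thm:complex}, and $\kappa=8/\theta$.

\subsection{Slowly varying complex rates}

The next argument is in the manner of Kato and Tanabe \cite{KT}: it differentiates the frozen semigroup, and so never needs a bound on the size of $\tilde A'$.

\begin{lemma}\label{lem:slow}
Let $a_{ij}\ge0$ be constants.
Let $\tilde A(t)$ have complex $C^1$ rates on $[0,h]$, with
\[
 |\tilde a_{ij}(t)-a_{ij}|\le\tfrac12\theta a_{ij},\qquad h|\tilde a_{ij}'(t)|\le\tfrac12\theta a_{ij}.
\]
Then the solution of $Y'=\tilde A(t)Y$, $Y(0)=I$, satisfies $\|Y(h)\|\le15$.
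\end{lemma}

\begin{proof}
Fix $s\le t\le h$.
By Theorem~\ref{thm:complex}, the function $z\mapsto\exp\big((t-s)(\tilde A(s)+z\tilde A'(s))\big)$ is bounded by $2$ on the disc $|z|\le h$.
Its derivative $K(t,s)$ at $z=0$ thus has norm at most $2/h$.
Moreover,
\[
 \frac{\mathrm d}{\mathrm ds}\big[\ee^{(t-s)\tilde A(s)}Y(s)\big]=K(t,s)Y(s).
\]
Hence $\|Y(t)\|\le2+\frac2h\int_0^t\|Y\|$, and Gr\"onwall's inequality gives $\|Y(h)\|\le2\ee^2<15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

On the step $[0,h]$, write $A(t)=\hat A(t)+\mathcal R(t)$, where $\hat A(t)=\sum_{j\le q}t^jA_j$.
Consider the family
\[
 A^\zeta(t)=\hat A(\zeta t)+\zeta^{q+1}\mathcal R(t),\qquad\zeta\in\mathbb C.
\]
Its propagator $Y^\zeta(h)$ is entire in $\zeta$ and equals $X(h,0)$ at $\zeta=1$.
Its Taylor coefficients of degree $k\le q$ are the matrices $Y_k(h)$ of \eqref{eq:Yk}.

Since $Lh\le\frac1{16}$, assumption \eqref{eq:H} gives $a_{ij}(t)\le2a_{ij}(0)$ on the step.
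Relative to $a_{ij}(0)$, the rates of $A_j$, $\mathcal R$ and $h\mathcal R'$ therefore have modulus at most $L^j$, $2(Lh)^{q+1}$ and $2(q+1)(Lh)^{q+1}$, respectively.
If $|\zeta|Lh\le1/\kappa=\theta/8$, it follows that
\begin{equation}\label{eq:third}
 |a^\zeta_{ij}(t)-a_{ij}(0)|,\quad h|\partial_ta^\zeta_{ij}(t)|
 \ \le\ 2\sum_{k\ge1}k\Big(\frac\theta8\Big)^ka_{ij}(0)\le\frac\theta3a_{ij}(0).
\end{equation}
Lemma~\ref{lem:slow} gives $\|Y^\zeta(h)\|\le15$ on this disc.
By Cauchy's estimate, the coefficient of $\zeta^k$ has norm at most $15(\kappa Lh)^k$.
Summing over $k>q$ proves \eqref{eq:local}.

By \eqref{eq:clip}, the same bound holds for $S_m^\sharp$.
Stochastic matrices have norm one, so the errors of the at most $T/h$ steps simply add.
This proves \eqref{eq:global}. \qed

\subsection{Counting the operations}

The usual algorithms for $\ee^{h\mathcal B}$ take more work as $\|\mathcal B\|$ grows.
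Under \eqref{eq:H}, even that dependence can be removed.
We count exact arithmetic operations and comparisons.

\begin{theorem}\label{thm:cost}
Let $0<\epsilon\le\frac12$.
A stochastic matrix within $\epsilon$ of $X(T,0)$ can be computed at the following cost.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:H} holds for every $q$ with the same known $L$, and let $M=\lceil2\kappa LT\rceil$. Given $\mathcal O(\log(M/\epsilon))$ Taylor coefficients of each rate at $M$ points, $\mathcal O\big(n^3M\log^7(nM/\epsilon)\big)$ operations suffice, whatever the size of the rates.
\item[(ii)] Suppose instead that $T=1$ and that the rates are given polynomials of degree at most $d\ge1$, with values in $[0,\Lambda]$ on $[0,1]$, where $\Lambda\ge1$. Then the number of operations is polynomial in $n$, $d$, $\log\Lambda$ and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a step on which \eqref{eq:H} holds and $\kappa Lh\le\frac12$.
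Replace $\ee^{h\mathcal B}$ by $(I-h\mathcal B/J)^{-J}$, where $J\ge2q^2$ is a power of two.
This takes one inversion and $\log_2J$ squarings.
The eigenvalues of $\mathcal B$ are those of $A_0$, so the replacement equals $\EE\,\ee^{h\xi\mathcal B}$, where $\xi$ has the gamma distribution with shape $J$ and mean one.
Thus $S$ is replaced by $\EE\sum_{k\le q}Y_k(h\xi)$, whose columns still sum to one.

To bound the change, take any $t>0$ and any complex $\omega$ with $|\omega-1|\le1/\kappa$.
Apply Lemma~\ref{lem:slow} to $s\mapsto\omega\hat A(\zeta\omega s)$ on $[0,t]$, with $|\zeta\omega|Lt\le1/\kappa$.
Its hypotheses follow as in \eqref{eq:third}, because $\frac98\cdot\frac\theta3+\frac\theta8=\frac\theta2$.
Cauchy's estimate, first in $\zeta$ and then in $\omega$, gives
\[
 \|Y_k(\omega t)\|\le15\big(\tfrac98\kappa Lt\big)^k,\qquad
 t\|Y_k'(t)\|\le15\kappa\big(\tfrac98\kappa Lt\big)^k.
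\]
The change in $S$ is therefore at most $35\kappa\,\EE\big[|\log\xi|\max(1,\xi)^q\big]$.
Now
\[
 \EE\log^2\xi\le\EE(\xi+\xi^{-1}-2)=\frac1{J-1},\qquad
 \EE\max(1,\xi)^{2q}\le1+\ee^{2q^2/J}<4.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:local} and \eqref{eq:clip}, the clipped step has error at most
\[
 15\cdot2^{-q}+70\kappa(J-1)^{-1/2}.
\]
For $M$ such steps it suffices to take $q=\mathcal O(\log(M/\epsilon))$ and $\log J=\mathcal O(\log(nM/\epsilon))$.
Each step costs $\mathcal O((nq^2)^3\log J)$ operations.
This proves (i).

For (ii), it remains to find a mesh with few steps.
First add $\epsilon/(4n)$ to every rate.
This changes $A$, and hence $X(1,0)$, by at most $\epsilon/2$.
Let $\varrho(t)$ be the minimum of $1$ and the distance from $t$ to the complex zeros of the new rates, of which there are at most $n^2d$.
Factorising the rates shows that $|a_{ij}^{(k)}(t)|\le(d/\varrho(t))^ka_{ij}(t)$.
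Markov's inequality for polynomials gives $|a_{ij}^{(k)}|\le(2d^2)^k(\Lambda+1)$ on $[0,1]$.
Since $a_{ij}\ge\epsilon/(4n)$ there, Taylor expansion shows that $\varrho\ge c\epsilon/(nd^2\Lambda)$.
Therefore
\[
 \int_0^1\frac{\mathrm dt}{\varrho(t)}=\mathcal O\big(n^2d\log(nd\Lambda/\epsilon)\big).
\]

At the current time $t$, find the largest $r\in\{1,\frac12,\frac14,\ldots\}$ such that
\[
 \sum_{k\ge1}|a_{ij}^{(k)}(t)|\frac{r^k}{k!}\le\frac12a_{ij}(t)\qquad\text{for every rate}.
\]
There is no zero within distance $r$ of $t$, so $r\le\varrho(t)$.
Also $r\ge\varrho(t)/(6d)$, because $\ee^{1/3}<\frac32$.
Condition \eqref{eq:H} holds on $[t,t+r/2]\cap[0,1]$ for every $q$, with $L=2d/r$.
We may thus take the step $h=r/(4d\kappa)$, shortened if it would pass $t=1$.
Every step but the last contributes at least $1/(48d^2\kappa)$ to $\int\mathrm dt/\varrho$.
The number of steps is therefore $M=\mathcal O(n^{7/2}d^3\log(nd\Lambda/\epsilon))$, and the first part of the proof, with tolerance $\epsilon/2$, finishes the argument.
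\end{proof}

\section{Discussion}

\subsection{Contours that avoid the pseudospectrum}

Theorem~\ref{thm:complex} also bears on the choice of contours for inverting the Laplace transform, another question in \cite{IM}.
For $\Real z\ge0$ and $z\ne0$,
\[
 z(zI-\tilde A)^{-1}=I+\int_0^\infty\ee^{-zt}\tilde A\ee^{t\tilde A}\D t,
\]
which has norm at most $1+Cn$.
A Neumann series extends the bound, with a factor of two, a little way across the imaginary axis.
Hence the $\epsilon$-pseudospectrum in the $1$-norm lies in the union of a disc $|z|\le Cn\epsilon$ and a sector $\Real z\le-|\Imag z|/(Cn)$.
One contour, chosen from $n$ and $t$ alone, therefore serves for all graph Laplacians and for their complex neighbours in Theorem~\ref{thm:complex}.

\subsection{Positivity in practice}

Clipping the columns of $S$ keeps the method linear, but it needs the whole matrix.
One may instead compute the vector $Sp$ and clip that.
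By \eqref{eq:clip} the bound \eqref{eq:global} still holds for the resulting probability vectors, and only the action of $\ee^{h\mathcal B}$ on a vector is required.
In either form, positivity comes from clipping and not from the signs of the coefficients.

\subsection{Limitations}

The absolute constants in our proofs are very large, and we have not tried to reduce them.
They enter the error bounds and the step sizes of Theorem~\ref{thm:cost}, but not the definition of the method.
The exponent $3/2$ is sharp in Theorem~\ref{thm:complex}; we do not claim that the dependence on $n$ in \eqref{eq:global} is optimal.
For the enormous state spaces of many chemical master equations, bounds in terms of $n$ are weak, and one would like to use the structure of the network instead.
Rounding errors, and the nonlinear equations $p'=A(p)p$ of \cite{BIM}, are not treated here.

\section{Conclusions}

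For a finite master equation whose rates vary smoothly relative to their size, every order of accuracy can be combined with positivity, uniformly in the stiffness.
Truncating the Magnus series cannot achieve this, even for a single isomerising molecule.
An expansion about the frozen generator does, because graph Laplacians remain stable under complex relative perturbations whose size depends only on the number of states.

\end{document}
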